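# On the Price of Long Futures and Long Histories in OPE for POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) in POMDPs has polynomial sample complexity when a future-dependent value function and an effective history weight are both bounded and realizable. Known guarantees depend on the ranges $C_{\mathcal V}$ and $C_{\mathcal W}$ of these functions, but not on how far they look ahead or back. We ask whether length is then free, and determine its price. Let $M$ be the shorter of the two windows, $H$ the horizon, and $C_\mu$ the bound on action ratios. For function classes of constant size and small enough error $\epsilon$, the minimax number of episodes is, up to absolute constants,

$$
\frac{C_{\mathcal W}^2C_{\mathcal V}^2}{\epsilon^2}\cdot H\left(\frac{M}{\lceil\log_{C_\mu}M\rceil^2}+C_\mu\right).
$$

The previous upper bound had $H^2C_\mu$ in place of the second factor. With full windows and constant belief and outcome coverage, the rate is $H^4/(\epsilon^2\log^2H)$, compared with $H^2/\epsilon^2$ when the latent state is observed.

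## 1 Introduction and Related Works

In OPE we estimate the return of a policy $\pi_e$ from $n$ episodes collected by another policy $\pi_b$. In an MDP, state-density ratios remove the exponential variance of importance sampling. Moreover, Bellman residuals at different steps are uncorrelated, and their variances sum to the variance of the return. With bounded density ratios, the leading error term is therefore $H/\sqrt n$, as it is on-policy (Yin and Wang, 2020).

For POMDPs, Uehara et al. (2023) replaced value functions by *future-dependent value functions* (FDVFs). Zhang and Jiang (2024) replaced density ratios by *effective history weights*, and showed that outcome coverage and belief coverage keep the two objects bounded. Under constant coverage, their error is $H^2/\sqrt n$. The same order appears in the later model-based guarantees of Zhang and Jiang (2025) and Luo et al. (2026).

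These bounds do not distinguish a function that reads two steps from an equally bounded function that reads the whole episode. Yet long windows make the residuals at different steps overlap. This raises a question that, to our knowledge, has not been studied: *once the curses of future and history are lifted, what does it still cost to need a long future and a long history?*

We answer it with matching bounds.

1. We give a multi-step estimator whose error is governed by the ***shorter window*** (Section 4). Its sample bound improves the weight-based guarantee of Zhang and Jiang (2024) by a factor of order at least $\log^2H$. The improvement is of order $H$ if either window has constant length.
2. We prove a ***matching lower bound*** in $H,M,C_\mu,C_{\mathcal W},C_{\mathcal V}$ simultaneously (Section 5). In particular, the costs of future and history multiply. The hard instances have memoryless policies and $O(M)$ states, observations and actions per step.
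3. The lower bound holds with ***constant belief and outcome coverage***. Hence the error $H^2/\sqrt n$ can be improved by a factor of $\log H$, and by no more.

Appendix A discusses further related work and the origins of our tools.

## 2 Preliminaries

**POMDP Setup.** At step $h\in[H]$, a latent state $s_h$ emits an observation $o_h$. The agent takes an action $a_h$ and receives $r_h=R(o_h,a_h)\in[0,1]$. The next state is drawn given $(s_h,a_h)$. All spaces are finite, and spaces and kernels may depend on $h$. The *history* is $\tau_h=(o_1,a_1,\ldots,o_{h-1},a_{h-1})$ and the *future* is $f_h=(o_h,a_h,\ldots,o_H,a_H)$.

**Off-policy Evaluation.** Both policies are known and memoryless. We write $\mathbb E_b,\mathbb E_e$ for expectations under them, and $\mathbb E_{\mathcal D}$ for the average over $n$ independent episodes of $\pi_b$. The goal is to estimate $J=\mathbb E_e[\sum_hr_h]$. Let $d^e(s_h)$ be the latent marginal under $\pi_e$, and let $V_{\mathcal S}(s_h)=\mathbb E_e[\sum_{t\ge h}r_t\mid s_h]$.

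**Assumption 1 (Action coverage).** For some $C_\mu\ge2$, we have $\mu(o,a):=\pi_e(a\mid o)/\pi_b(a\mid o)\le C_\mu$.

**Other Notation.** The symbols $c,c_0$ denote positive absolute constants, and $c$ may change between occurrences. We write $\|X\|=(\mathbb E_bX^2)^{1/2}$.

## 3 FDVFs, History Weights and Their Windows

**Definition 1 (Uehara et al., 2023; Zhang and Jiang, 2024).** Functions $V$ of the future and $w$ of the history are *valid at step $h$* if, respectively, for every state $s$,

$$
\mathbb E_b[V(f_h)\mid s_h=s]=V_{\mathcal S}(s),\qquad \mathbb E_b[w(\tau_h)\mathbf 1\{s_h=s\}]=d^e(s).
$$

An *FDVF* is a $V$ valid at all steps. An *effective history weight* is a $w$ valid at all steps; this is the belief-matching form of the notion.

**Lemma 1.** If $w$ is valid at $h$, then $w(\tau_h)\mu(o_h,a_h)$ is valid at $h+1$. If $V$ is valid at $h+1$, then $\mu(o_h,a_h)(r_h+V(f_{h+1}))$ is valid at $h$.

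Indeed, multiplying by $\mu$ changes the law of $a_h$ to $\pi_e$, and past and future are independent given the latent state between them.

**Definition 2 (Windows).** $V$ has *look-ahead* $M$ if $V(f_h)$ depends only on steps $h,\ldots,h+M-1$. Similarly, $w$ has *look-back* $M$ if $w(\tau_h)$ depends only on steps $h-M,\ldots,h-1$.

The learner receives finite classes $\mathcal V,\mathcal W$, whose members satisfy $V(f_{H+1})=0$ and $w(\tau_1)=1$. Let $C_{\mathcal V}\ge H$ and $C_{\mathcal W}$ bound their ranges, and let $C_2=\max_{w,h}\|w(\tau_h)\|^2\le C_{\mathcal W}^2$.

**Assumption 2 (Realizability with window $M\in[H]$).** $\mathcal V$ contains an FDVF $V^\star$, and $\mathcal W$ contains an effective history weight $w^\star$. Either $V^\star$ has look-ahead $M$ or $w^\star$ has look-back $M$.

The window condition is vacuous for $M=H$. The learner knows $M$, but need not know which alternative holds.

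**Coverage.** We state the coefficients of Zhang and Jiang (2024) without matrix inverses. The definitions agree with theirs whenever their matrices are invertible.

- *Belief coverage* $C_{\mathcal H,2}$ is the minimum of $\max_h\|w(\tau_h)\|^2$ over effective history weights.
- *Outcome coverage* $C_{\mathcal F,\infty}$ is the smallest $\|\theta\|_\infty$ for which the following is an FDVF:

$$
V(f_h)=\Big(\sum_{t\ge h}r_t\Big)\bar\theta(f_h),\qquad \bar\theta(f_h):=\frac{\sum_s\theta(s)\Pr_b(f_h\mid s_h=s)}{\sum_s\Pr_b(f_h\mid s_h=s)}. \tag{1}
$$

In terms of ranges, Theorem 9 of Zhang and Jiang (2024) gives sample complexity of order

$$
H^2C_\mu\cdot C_{\mathcal W}^2C_{\mathcal V}^2\,\epsilon^{-2}\log(|\mathcal V||\mathcal W|/\delta). \tag{2}
$$

Its proof allows all $H$ weighted residuals to be perfectly correlated. This leaves two questions.

- **(Q1)** How much of that correlation can an estimator avoid?
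- **(Q2)** Is the remaining correlation an obstacle for every estimator?

Both answers involve the quantity

$$
\Phi:=H\Big(\frac M{\ell^2}+C_\mu\Big),\qquad \ell:=\min\{j\ge1:C_\mu^{\,j}\ge M\}.
$$

## 4 A Multi-step Estimator

We begin with **Q1**. Importance ratios fluctuate as martingale differences, so their noise adds up mildly. The terms involving $w$ and $V$ can be strongly correlated. We therefore use $w$ and $V$ only at checkpoints, and bridge the gaps by importance sampling.

Set $L=\lceil\ell/2\rceil$ and $K=\lceil H/L\rceil$. The checkpoints are $h_k=1+(k-1)L$ for $k\le K$, and $h_{K+1}=H+1$. Let $\mu_k$ be the product of action ratios, and $R_k$ the sum of rewards, over $h_k\le h<h_{k+1}$. With $w_k=w(\tau_{h_k})$ and $V_k=V(f_{h_k})$, define

$$
Y(V,w)=V_1+\sum_{k=1}^Kw_k\{\mu_k(R_k+V_{k+1})-V_k\}. \tag{3}
$$

Summation by parts gives

$$
Y(V,w)=\sum_{k=1}^Kw_k\mu_kR_k+\sum_{k=1}^{K-1}(w_k\mu_k-w_{k+1})V_{k+1}. \tag{4}
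$$

If $V=V^\star$, the summands in (3) are centered given the past. If $w=w^\star$, the last summands in (4) are centered given the future. A short window on either side thus decorrelates distant terms.

**Lemma 2.** Under Assumptions 1 and 2, for all $V\in\mathcal V$ and $w\in\mathcal W$:

1. $\mathbb E_bY(V^\star,w)=\mathbb E_bY(V,w^\star)=J$.
2. $|Y(V,w)|\le Y_{\max}:=48C_{\mathcal W}C_{\mathcal V}\Phi$.
3. If $V^\star$ has look-ahead $M$, then $\|Y(V^\star,w)\|^2\le cC_2C_{\mathcal V}^2\Phi$. If $w^\star$ has look-back $M$, the same bound holds for $Y(V,w^\star)$.

See Appendix B.1 for the proof.

**Algorithm.** Let $\iota=\log(4|\mathcal V||\mathcal W|/\delta)$. For each pair, compute

$$
U(V,w)=\mathbb E_{\mathcal D}Y+2\sqrt{\iota\,\mathbb E_{\mathcal D}[Y^2]/n}+5Y_{\max}\iota/n,
$$

and output

$$
\widehat J=\min\Big\{\min_V\max_wU(V,w),\ \min_w\max_VU(V,w)\Big\}.
$$

**Theorem 3.** Under Assumptions 1 and 2, with probability at least $1-\delta$,

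$$
0\le\widehat J-J\le cC_{\mathcal V}\left(\sqrt{\frac{C_2\Phi\iota}{n}}+\frac{C_{\mathcal W}\Phi\iota}{n}\right).
$$

In particular, for $\epsilon\le H$, error $\epsilon$ is attained with $n=c\,\Phi\,C_{\mathcal W}^2C_{\mathcal V}^2\iota/\epsilon^2$ episodes.

See Appendix B.2 for the proof. The theorem replaces $H^2C_\mu$ in (2) by $\Phi$.

**Example 1.** If the FDVF reads a constant number of steps, then $\Phi=O(HC_\mu)$, even if the weight needs the entire history. The same holds with the roles reversed.

**Example 2.** For full windows, $\Phi\le H^2+HC_\mu$. When $C_\mu=H$, this improves (2) by a factor of order $H$. When $C_\mu=2$, we have $\Phi=\Theta(H^2/\log^2H)$.

## 5 A Matching Lower Bound

We now address **Q2**.

**Theorem 4.** Let $30\le M\le H$, $C_\mu\ge2$, and $B,F\ge1$ with $BF\le C_\mu^{H/80}$. Let $\epsilon\le c_0H/M$ and $\delta\le1/8$. There are two POMDPs with common rewards and common policies satisfying Assumption 1, each having:

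- $O(M)$ states, observations and actions per step;
- an effective history weight with look-back $M$ and range at most $3B$;
- an FDVF with look-ahead $M$ and range at most $HF$;
- $C_{\mathcal H,2}\le9B^2$ and $C_{\mathcal F,\infty}\le8F^2$.

Any estimator that is $\epsilon$-accurate with probability $1-\delta$ in both models needs

$$
n\ge c\,\Phi\,(BHF)^2\,\epsilon^{-2}\log(1/\delta),
$$

even if it is given both models.

Some exponential restriction on $BF$ is necessary, since ordinary importance sampling is always available. Putting the two FDVFs in $\mathcal V$ and the two weights in $\mathcal W$ gives our main conclusion.

**Corollary 5.** In the range of Theorem 4, let $C_{\mathcal W}=3B$ and $C_{\mathcal V}=HF$. Over problems satisfying Assumptions 1 and 2 with $|\mathcal V|,|\mathcal W|\le2$, the minimax sample complexity is

$$
\Theta\big(\Phi\,C_{\mathcal W}^2C_{\mathcal V}^2\,\epsilon^{-2}\log(1/\delta)\big).
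$$

For $M=H$, $C_\mu=2$, $B=F=1$ and constant $\delta$, this is $H^4/(\epsilon^2\log^2H)$. Two known models also induce realizable and Bellman-complete classes of constant size. So Theorem 7 of Zhang and Jiang (2024), which assumes completeness, cannot be improved in $H$ by more than a factor of $\log H$ in error.

### 5.1 Hiding a Drift as a Change of Gain

In the hard instance, a hidden token carries a sign around a cycle. One position on the cycle is the *head*. At scheduled steps called *ticks*, the mean sign of a token held at the head is multiplied by $\lambda$. The target policy holds a token there throughout, so its value depends on a high power of $\lambda$.

The behavior policy moves tokens along, and ticks are $\ell$ steps apart. A token thus almost always meets zero or one tick. The data measure two correlations, $g$ and $g\lambda$, where $g$ is the gain with which the sign was written. Near $\lambda=-1$, we can change $\lambda$ by adding the *same* amount to both correlations.

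We encode signs by characters of a finite field. An equal change for every token then sums to a spike on a single event. Finally, a *decoy* state makes that event frequent in both models, which drowns the spike. Neither $w$ nor $V$ is biased by the decoy, so coverage is unaffected.

### 5.2 Construction

Let $q=1/C_\mu$, $k=\lfloor M/30\rfloor$ and $N=3k$. Choose a field $\mathbb F$ of characteristic two with $m+1$ elements, where $N<m\le2N+1$. Let $\gamma$ generate $\mathbb F^\times$, and let $\psi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Then

$$
\sum_{u\in\mathbb F}\psi(uz)=(m+1)\mathbf 1\{z=0\}. \tag{5}
$$

Set $G=\lfloor H/(6(N+2))\rfloor$. An episode consists of an initial step, $3G$ *segments*, and $T=H-1-3G(N+2)$ payout steps. Each segment has a load step, $N$ control steps and a readout step. These choices give $GN\ge H/20$ and $T\ge H/3$.

The middle $G$ segments are *active*. Each has $\kappa=\lceil k/\ell\rceil$ ticks, at its control steps $k+1+j\ell$ for $0\le j<\kappa$. All ticks lie among control steps $k+1,\ldots,2k$.

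The model has parameters $0\le\zeta\le\eta\le1/2$. Put

$$
\lambda=-\frac{1-\eta}{1+\eta},\qquad g=\frac{1+\zeta}{2B}.
$$

Inactive segments have no ticks and use $\zeta=0$. Below, a "sign with mean $t$" is a fresh $\pm1$ variable, and unspecified observations are blank.

1. **Initial step.** There is one state, and the action is $a\in\{\pm1\}$. With probability $1/(2m)$, the next state $y$ is a sign with mean $a/2$. Otherwise $y=0$.

2. **Load.** The state is $y\in\{0,\pm1\}$, and the *flag* $|y|$ is observed. The action is $(z,\sigma)\in\mathbb F\times\{\pm1\}$.
   - If $y\ne0$, the next state is the token $(1,y)$. Position $1$ is the head.
   - If $y=0$, the next state is the decoy $z$ with probability $m/(2m-1)$. Otherwise it is a token $(u,x)$, where $u$ is uniform on $\mathbb F\setminus\{0,1\}$ and $x$ is a sign with mean $g\sigma\psi(uz)$.

3. **Control.** The action *advance* maps token $(u,x)$ to $(u/\gamma,x)$ and decoy $z$ to $\gamma z$. The action *hold* changes nothing, except that at a tick it replaces the sign $x$ of a head token by a sign with mean $\lambda x$.

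4. **Readout.** There is one action, and $(z',\sigma')\in\mathbb F\times\{\pm1\}$ is observed.
   - A token $(u,x)$ with $u\ne1$ emits with density $1+x\sigma'\psi(uz')/F$ relative to uniform, and moves to $y=0$.
   - A token $(1,x)$ emits uniformly, and moves to a sign $y$ with mean $x/(1+\zeta)$.
   - A decoy $z$ emits $z'=z$ and a uniform $\sigma'$, and moves to $y=0$.

5. **Payout.** The state $y$ is observed and stays fixed. Action $a\in\{\pm1\}$ earns $1/2+ay/4$. All earlier rewards are $1/2$.

At control and readout steps, each state $(1,\pm1)$ is split into $m$ identical copies, with the copy drawn uniformly. This matters only for the uniform prior in (1), so we suppress it elsewhere.

The target $\pi_e$ always holds, and plays $+1$ at the initial and payout steps. The behavior policy $\pi_b$ holds with probability $q$. All remaining action choices of both policies are uniform, so Assumption 1 holds.

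Model 0 has $\eta=\zeta=0$. Model 1 has $\eta>0$, with $\zeta=\eta$ if $C_\mu<M$ and $\zeta=0$ otherwise.

### 5.3 Analysis

**Lemma 6.** Both models have the weights, FDVFs and coverage coefficients stated in Theorem 4.

**Lemma 7.** Let $P_i$ be the law of an episode of $\pi_b$ in model $i$, and let $\rho=\min\{1,M/C_\mu\}$. Then

$$
\mathrm{KL}(P_1\|P_0)\le\frac{c\,G\rho\,\eta^2}{(mBF)^2}.
$$

The proofs are in Appendix C. When $C_\mu<M$, the bound has no factor $\kappa$: information does not accumulate over the ticks of a segment, although their effect on $J$ does.

**Proof of Theorem 4.** Under $\pi_e$, only the initial token can reach the payout, and it meets every tick. Hence

$$
J=\frac H2+\frac{T}{16m}\lambda^{G\kappa}(1+\zeta)^{-G}.
$$

Take $\eta=48m\epsilon/(TG\kappa)$. For small enough $c_0$, we have $\eta G\kappa\le1/2$. Since $|\lambda|\le e^{-2\eta}$,

$$
|J_0-J_1|\ge\frac T{16m}\big(1-e^{-2\eta G\kappa}\big)\ge\frac{T\eta G\kappa}{16m}=3\epsilon.
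$$

An accurate estimator therefore distinguishes the models with both error probabilities at most $\delta$. By the inequality of Bretagnolle and Huber (1979), the two errors of any test sum to at least $\frac12e^{-n\mathrm{KL}(P_1\|P_0)}$. Lemma 7 and $G\kappa^2\ge cHM/\ell^2$ give

$$
n\ge c\,\frac{(BFT)^2G\kappa^2}{\rho\,\epsilon^2}\log\frac1{4\delta}\ge c\,\frac{(BHF)^2}{\epsilon^2}\cdot\frac{HM}{\rho\ell^2}\log\frac1\delta.
$$

If $C_\mu\ge M$, then $\ell=1$ and $HM/\rho=HC_\mu\ge\Phi/2$. Otherwise $\rho=1$ and $\ell\ge2$. In that case $M>C_\mu2^{\ell-2}\ge C_\mu\ell^2/5$, so $HM/\ell^2\ge\Phi/6$. ∎

## 6 Conclusion and Future Work

Coverage removes the exponential cost of long futures and histories. What remains is a cost nearly linear in the shorter window, and Corollary 5 determines it up to constants.

Our lower bound uses order $M$ latent states and policy-specific coverage. Better rates may be possible with a constant number of states, or with the uniform coverage conditions of Zhang and Jiang (2025). We also leave open the regime $\epsilon\gg H/M$ and the optimal dependence on the sizes of the function classes.

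## A Related Literature

**Lower Bounds.** Zhang and Jiang (2025) prove hardness for model-free evaluation of history-dependent targets. Jajoo (2026) and Luo et al. (2026) prove exponential bounds for history-dependent behavior policies. Hu and Wager (2023) obtain minimax rates under mixing and action overlap. Our lower bound instead lies inside the tractable regime of memoryless policies with both forms of coverage. Xi and Xie (2026) close horizon gaps for offline MDPs with independent transitions. They also use a hidden mixture to suppress information, whereas our obstacle is correlation within an episode.

**Estimators.** The doubly robust form (3) follows Kallus and Uehara (2020), and Shi et al. (2022) give an analogue for confounded POMDPs. Yuan et al. (2021) combine density ratios with several steps of importance sampling in MDPs. Using both orders of optimization is inspired by Jiang and Huang (2020), and the confidence term is of empirical Bernstein type (Maurer and Pontil, 2009). The sequences $\psi(\gamma^jz)$ are classical maximal-length sequences (Golomb, 1967).

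## B Proofs for Section 4

### B.1 Proof of Lemma 2

**Means.** Let $D_k$ be the $k$th summand in (3) for $V=V^\star$. Iterating Lemma 1 shows that $\mu_k(R_k+V_{k+1})$ is valid at $h_k$, as is $V_k$. Thus $\mathbb E_b[D_k\mid\tau_{h_k}]=0$. Also $\mathbb E_bV_1=J$.

Let $Z_k=(w_k\mu_k-w_{k+1})V_{k+1}$ for $w=w^\star$ and $k<K$, and let $Z_K=0$. Both $w_k\mu_k$ and $w_{k+1}$ are valid at $h_{k+1}$. Conditioning on the latent state there shows that their difference is orthogonal to every function of $f_{h_{k+1}}$. Thus $\mathbb E_b[Z_k\mid f_{h_{k+1}}]=0$. Also $\mathbb E_b[w_k\mu_kR_k]=\mathbb E_eR_k$. This proves Claim 1.

**Range.** If $\ell=1$, then $KC_\mu^L=HC_\mu$. If $\ell\ge2$, then $C_\mu^{\ell-1}<M$ gives $C_\mu^L\le M2^{1-\lfloor\ell/2\rfloor}\le3M/\ell$, while $K\le4H/\ell$. In both cases,

$$
KC_\mu^L\le12\Phi. \tag{6}
$$

Since $R_k\le C_{\mathcal V}$, (3) gives $|Y|\le4C_{\mathcal W}C_{\mathcal V}KC_\mu^L$. This proves Claim 2.

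**Second moments.** We have $\mathbb E_b[\mu_k\mid\tau_{h_k}]=1$ and $0\le\mu_k\le C_\mu^L$. The variables $|w_k|(\mu_k-1)$ are therefore martingale differences with second moments at most $C_2C_\mu^L$. For any $I\subset[K]$,

$$
\Big\|\sum_{k\in I}|w_k|\mu_k\Big\|\le\sqrt{C_2}\Big(|I|+\sqrt{|I|C_\mu^L}\Big). \tag{7}
$$

Partition $[K]$ into consecutive groups of $Q=\lceil M/L\rceil$ indices, the last possibly shorter. There are at most $2K/Q$ groups, and each but the last spans at least $M$ steps. Let $X_j$ be the sum over group $j$ of $D_k$ in the look-ahead case, or of $Z_k$ in the look-back case. We have

$$
|D_k|\le2C_{\mathcal V}|w_k|(\mu_k+1),\qquad |Z_k|\le C_{\mathcal V}(|w_k|\mu_k+|w_{k+1}|).
$$

By (7), $\|X_j\|^2\le cC_2C_{\mathcal V}^2(Q^2+QC_\mu^L)$.

If $j'\ge j+2$, then $X_j$ and $X_{j'}$ are orthogonal:

- In the look-ahead case, $X_j$ is determined by the history at the start of group $j'$. Given that history, $X_{j'}$ is centered.
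- In the look-back case, $X_{j'}$ is determined by the future from the start of group $j+1$. Given that future, $X_j$ is centered.

Using (6) and $KQ\le16HM/\ell^2$,

$$
\Big\|\sum_jX_j\Big\|^2\le3\sum_j\|X_j\|^2\le cC_2C_{\mathcal V}^2(KQ+KC_\mu^L)\le cC_2C_{\mathcal V}^2\Phi.
$$

The remaining term in (3) is at most $C_{\mathcal V}$ in absolute value. By (6) and (7), the reward sum in (4) has norm at most $L\sqrt{C_2}(K+\sqrt{12\Phi})\le cC_{\mathcal V}\sqrt{C_2\Phi}$. This proves Claim 3. ∎

### B.2 Proof of Theorem 3

Apply Bernstein's inequality to $Y$ and $Y^2$, using $\mathbb E_bY^4\le Y_{\max}^2\|Y\|^2$. With probability at least $1-\delta$, for all pairs,

$$
|\mathbb E_{\mathcal D}Y-\mathbb E_bY|\le\|Y\|\sqrt{\frac{2\iota}n}+\frac{4Y_{\max}\iota}{3n},\qquad
\big|\mathbb E_{\mathcal D}Y^2-\|Y\|^2\big|\le\frac{\|Y\|^2}2+\frac{2Y_{\max}^2\iota}n.
$$

Consequently,

$$
0\le U-\mathbb E_bY\le c\big(\|Y\|\sqrt{\iota/n}+Y_{\max}\iota/n\big).
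$$

Every $V$ satisfies $\max_wU(V,w)\ge U(V,w^\star)\ge J$. Every $w$ satisfies $\max_VU(V,w)\ge U(V^\star,w)\ge J$. Hence $\widehat J\ge J$.

On the other hand, $\widehat J$ is at most both $\max_wU(V^\star,w)$ and $\max_VU(V,w^\star)$. Lemma 2 bounds at least one of these as claimed. The sample size follows from $C_2\le C_{\mathcal W}^2$ and $\epsilon\le C_{\mathcal W}C_{\mathcal V}$. ∎

## C Proofs for Section 5

We use two facts throughout. First, whatever the control actions, at each control or readout step every token position has probability $1/(2m)$, and decoys have total probability $1/2$. This follows by induction, since advancing permutes positions and loading restores these probabilities. In particular, each flag is up (equal to $1$) with probability $1/(2m)$. Second, a token that leaves the head cannot return within the segment, because $N<m$.

### C.1 Proof of Lemma 6

Call $(1,x)$, and $y\ne0$, *head states*. Let $x(s)$ be the sign of a head state, and $0$ for any other state.

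**History weights.** Under $\pi_b$, all signs are marginally unbiased and the decoy is uniform. The same holds under $\pi_e$, except that a head state at step $h$ has mean sign $\Lambda_h$, where $|\Lambda_h|\le1/2$.

Suppose step $h-1$ is a control step. Let $(z,\sigma)$ be the segment's load action, and let $t$ count the advances so far in the segment. Define

$$
w(\tau_h)=1+\frac{\Lambda_h}{(1-q)g}\,\mathbf 1\{a_{h-1}=\text{advance}\}\,\sigma\psi(\gamma^tz).
$$

Condition on control actions ending with an advance. Decoys and tokens carried into the segment are uncorrelated with $\sigma\psi(\gamma^tz)$, because they ignore $\sigma$. By (5), a token loaded at $u$ is correlated with it only if $u=\gamma^t$. That token has just reached the head and has met no tick, so its correlation is $g$. Hence

$$
\mathbb E_b[(w-1)\mathbf 1\{s_h=s\}]=\Lambda_hx(s)/(4m).
$$

This is exactly the difference between the two latent marginals, so $w$ is valid.

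At payout steps after the first, use $w=1+\Lambda_ho_{h-1}$, which is the latent density ratio. At all remaining steps, extend the previous weight by Lemma 1, starting from $w(\tau_1)=1$. These extensions have $\mu=1$, except across step 1, where $\mu\le2$. The look-back is at most $N+3\le M$, and $|w|\le1+2B\le3B$. Thus $C_{\mathcal H,2}\le9B^2$.

**FDVFs.** Let $A_h=(H-h+1)/2$. For $h\ge2$, the latent value has the form

$$
V_{\mathcal S}(s_h)=A_h+\Gamma_hx(s_h),\qquad|\Gamma_h|\le A_h/2.
$$

At a control step, let $t$ now count the segment's advances from step $h$ onward, and let $(z',\sigma')$ be its readout. Define

$$
V(f_h)=A_h+\frac{\Gamma_hF}{1-q}\,\mathbf 1\{a_h=\text{advance}\}\,\sigma'\psi(\gamma^{-t}z').
$$

Given an advance at $h$, a head token leaves immediately and is read at position $\gamma^{-t}\ne1$. For this token, $\sigma'\psi(\gamma^{-t}z')$ has mean $x/F$. For other tokens it has mean zero by (5), and for decoys it has mean zero because $\sigma'$ is uniform. So $V$ is valid.

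At the initial and payout steps the state is known, and we use $V_{\mathcal S}$. At load and readout steps we use $1/2+V(f_{h+1})$, by Lemma 1. The look-ahead is at most $N+3$, and $|V|\le HF$.

**Outcome coverage.** Let $\bar x(f_h)$ be the posterior mean of $x(s_h)$ under the uniform prior, as in (1). We claim that for $h\ge2$,

$$
\mathbb E_b[\bar x\mid s_h=s]=\beta_hx(s),\qquad\beta_h\ge\frac2{25F^2}. \tag{8}
$$

First we show that non-head states give mean zero. At load, readout and payout steps, the future reveals whether $s_h$ is a head state, and $\bar x=0$ if it is not. The same holds at a control step on the event $t=0$.

At a control step with $t\ge1$, we have $\bar x=0$ if the next flag is up. If it is down, $5m-3$ states are compatible with it, counting copies. Their readout densities sum to the constant $5m-3$, and later steps carry no further information. Thus

$$
\bar x=\frac{2m}{5m-3}\cdot\frac{\lambda^\nu}F\,\sigma'\psi(\gamma^{-t}z'),
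$$

where $\nu$ counts the ticks from $h$ onward before the first advance. As above, this has mean zero from every non-head state.

Next, the definition of $\bar x$ gives

$$
\sum_s\mathbb E_b[\bar x\mid s]=\sum_sx(s)=0,\qquad\sum_sx(s)\,\mathbb E_b[\bar x\mid s]=\sum_s\mathbb E_b[\bar x^2\mid s].
$$

The first identity gives the form $\beta_hx(s)$. The second gives $\beta_h\ge\min_{s\text{ head}}\mathbb E_b[\bar x^2\mid s]$.

From a head state, the first control action in $f_h$ is an advance with probability at least $1/2$. On this event, $|\bar x|\ge2/(5F)$ at a control step, and $|\bar x|\ge1/((1+\zeta)F)$ at a load or readout step. If no control step remains, the payout reveals the sign. This proves (8).

Now take $\theta(s)=1+\Gamma_hx(s)/(A_h\beta_h)$, so that $|\theta|\le8F^2$. The function $\bar\theta$ ignores the payout actions, and averaging over those actions turns $\sum_{t\ge h}r_t$ into $A_h$. By (8), the function in (1) has conditional mean $A_h+\Gamma_hx(s)$, as required. At $h=1$, take $\theta=2J/H\le2$. ∎

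### C.2 Proof of Lemma 7

The control actions and the $3G+1$ flags, including $|y|$ at the payout, have the same joint law in both models. Condition on them. The process regenerates whenever $y=0$, so the episode splits into independent pieces whose divergences add. Apart from variables that are uniform in both models, there are two kinds of piece:

- a segment with both boundary flags down;
- the lifetime of a token carried across a maximal string of raised flags.

We bound each by the $\chi^2$ divergence. Below, $\lambda$ and $\zeta$ are the parameters of model 1.

**Segments with both flags down.** Only active segments contribute. Let $t$ be the segment's total number of advances. The possible loaded positions form the set $\mathcal U=\mathbb F\setminus\{0,1,\gamma^t\}$. Let $n_u$ count the ticks at which the token loaded at $u$ would be held at the head. Set $\xi=z+\gamma^{-t}z'$.

Relative to the uniform law, $(z,\sigma,z',\sigma')$ has density

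$$
p_1=\frac{1}{m+|\mathcal U|}\left[m(m+1)\mathbf 1\{\xi=0\}+\sum_{u\in\mathcal U}\Big(1+\frac{(1+\zeta)\lambda^{n_u}}{2BF}\sigma\sigma'\psi(u\xi)\Big)\right].
$$

The first term comes from the decoy. The density $p_0$ is obtained by setting $\zeta=0$ and $\lambda=-1$, in which case each summand is at least $1/2$.

Define $\Delta_u=(1+\zeta)\lambda^{n_u}-(-1)^{n_u}-\zeta$ for $u\in\mathcal U$, and $\Delta_u=-\zeta$ for the at most three other field elements. By (5),

$$
p_1-p_0=\frac{\sigma\sigma'}{2BF(m+|\mathcal U|)}\Big[\zeta(m+1)\mathbf 1\{\xi=0\}+\sum_{u\in\mathbb F}\Delta_u\psi(u\xi)\Big].
$$

Use $(a+b)^2\le2a^2+2b^2$. For the spike, bound $p_0$ below by its decoy term. For the remainder, use $p_0\ge|\mathcal U|/(2(m+|\mathcal U|))$ and Parseval's identity. This gives

$$
\chi^2(p_1\|p_0)\le\frac1{4m(BF)^2}\Big(\frac{2\zeta^2}m+\frac4{|\mathcal U|}\sum_{u\in\mathbb F}\Delta_u^2\Big)
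\le\frac c{(mBF)^2}\Big(\zeta^2+\sum_{u\in\mathcal U}\Delta_u^2\Big). \tag{9}
$$

The right side depends only on the control actions, so we may average it over their unconditional law. A tick is held with probability $q$. Two ticks at distance $j\ell$ count for the same token only if $j\ell+1$ consecutive actions are holds. Since $q^\ell\le1/M$ and $\kappa\le M/30$,

$$
\mathbb E_b\sum_un_u\le\kappa q,\qquad\mathbb E_b\sum_un_u(n_u-1)\le2\kappa\sum_{j\ge1}q^{j\ell+1}\le q. \tag{10}
$$

Suppose $C_\mu<M$, so that $\zeta=\eta$. For $u\in\mathcal U$, we have $\Delta_u=0$ when $n_u=0$. We also have $\Delta_u=0$ when $n_u=1$, since $(1+\eta)\lambda=-1+\eta$. In general, $1-|\lambda|\le2\eta$ gives $|\Delta_u|\le2\eta n_u$. Therefore $\Delta_u^2\le8\eta^2n_u(n_u-1)$.

Suppose instead that $C_\mu\ge M$, so that $\zeta=0$. Then $\Delta_u^2\le4\eta^2n_u^2$.

In either case, (9) and (10) bound the total expected contribution by $cG\rho\eta^2/(mBF)^2$.

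**Carried tokens.** Such a token has a write key, which is $\sigma\psi(uz)$ for its loading position $u$, or the initial action. It also has a read key, which is $\sigma'\psi(vz')$ for its final position $v$, or the payout sign. The conditioning determines $u$ and $v$. In model $i$, the piece has density

$$
1+\alpha_i\cdot(\text{write key})(\text{read key})
$$

relative to uniform. We have $|\alpha_0|\le1/2$. If the piece contains neither the first nor the last flag, then $|\alpha_0|=1/(2BF)$.

Let $\nu$ be the number of ticks the token meets. The factor $1+\zeta$ at loading cancels the factor $1/(1+\zeta)$ at that segment's readout. Each further factor $1/(1+\zeta)$ comes from an active segment spent entirely at the head, and hence comes with a tick. So $\alpha_1=\alpha_0|\lambda|^\nu(1+\zeta)^{-j}$ for some $j\le\nu$, and

$$
\chi^2=\frac{(\alpha_1-\alpha_0)^2}{1-\alpha_0^2}\le12\eta^2\nu^2\alpha_0^2. \tag{11}
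$$

Consider first the pieces containing neither end flag, and assign each to its first raised flag. Then $\nu$ counts the ticks in the runs of holds immediately before and after that boundary. Meeting $j\ge1$ ticks on one side requires at least $k+j$ consecutive holds. At each boundary, therefore,

$$
\mathbb E_b\nu^2\le4\sum_{j\ge1}(2j-1)q^{k+j}\le24q^{k+1}.
$$

Given the control actions, the flag is up with probability $1/(2m)$. Also $mq^k\le(6k+1)2^{-k}\le4$. By (11), these pieces contribute at most

$$
\frac{cG\eta^2q^{k+1}}{m(BF)^2}\le\frac{cGq\eta^2}{(mBF)^2}.
$$

At most two pieces contain an end flag. To meet a tick, such a token must be held through $G$ inactive segments and at least one further control step. Using $\nu\le H$, $GN\ge H/20$, $m\le H$ and $(BF)^2\le q^{-H/40}$, their contribution is at most

$$
6\eta^2H^2q^{GN+1}\le\frac{6q\eta^2H^42^{-H/40}}{(mBF)^2}\le\frac{cq\eta^2}{(mBF)^2}.
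$$

Since $q\le\rho$, adding the three contributions proves the lemma. ∎
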